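\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\comp}{\mathfrak C}
\newcommand{\diam}{\mathsf{diam}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

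\title{Minimax domain adaptation with transport maps:\\ orbits, gradient ascent, and Sard's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In transport-based domain adaptation, an unknown optimal transport map moves the features and keeps the labels. The excess risk bound of Lee and Raginsky for this problem holds for every source distribution, but does not vanish with the sample size $n$. We study the best distribution-free guarantee. For every finite family of invertible drifts, we show that it is governed by one deterministic quantity, the length of the longest $\sqrt n$-step orbit generated by two of the drifts. For optimal transport maps these orbits behave like gradient ascent, and we find their extremal length. As a result, the worst-case rate for parametric families of $\alpha$-smooth drifts in dimension $d\ge2$ is $n^{-\max\{1/4,\,\alpha/(2\alpha+2d-2)\}}$, which is never $n^{-1/2}$. For the family of all $\alpha$-smooth drifts with $\alpha\le d-1$, the minimax rate is $n^{-\min\{1/4,\,\alpha/(2\alpha+d-2)\}}$. Both rates are sharp up to logarithms. In both cases the exponent exceeds $1/4$ exactly when the transport potential has more than $d$ derivatives, the threshold in the Morse--Sard theorem.
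\end{abstract}

\section{Introduction}

A supervised learning problem is described by a class $\cF$ of loss functions $f:\cX\times\cY\to\R_+$, one for each hypothesis. Under a distribution $Q$, the risk of $f$ and the minimum risk are
\[
R(Q,f):=\E_Q[f(X,Y)],\qquad R^*(Q,\cF):=\inf_{f\in\cF}R(Q,f).
\]
In \emph{unsupervised domain adaptation}, the learner must approach $R^*(Q,\cF)$ using unlabeled examples from the target $Q$ and $n$ labeled examples from a source $P$. This is hopeless unless the two domains are linked \cite{bendavid}. Courty et al.\ \cite{courty} proposed the following link: $Q$ is the law of $(T(X),Y)$, where $(X,Y)\sim P$ and the \emph{drift} $T$ is an unknown optimal transport map.

Lee and Raginsky \cite{lr} analyzed this model through their theory of local minimax risk. For $L$-Lipschitz losses and an arbitrary source, and without estimating $T$, they obtained a hypothesis $\wh f$ with
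\begin{equation}\label{eq:lr}
R(Q,\wh f)-R^*(Q,\cF)\le 2L\,W_p(P,Q)+o(1),
\end{equation}
where $W_p$ is the Wasserstein distance. As in \cite{redko}, the leading term remains however much data is collected. Vanishing bounds are known for affine drifts \cite{flamary} and for smooth densities \cite{cao}. They also follow from results on estimating $T$, where the sharp rates for smooth maps assume a source density bounded above and below, or a Poincar\'e inequality \cite{hr,manole,divol}.

In this paper we keep the source arbitrary, as is customary in learning theory, and restrict only the drift. We ask how fast the excess target risk can then go to zero. The answer is governed by an obstruction that regular densities exclude: the data may lie along an orbit of the drift. The drift then moves every point, and so moves the labels, while leaving the feature distribution almost unchanged.

Section~\ref{sec:setup} defines the minimax excess risk and illustrates this obstruction. The example there shows that, for $p=2$, the order of \eqref{eq:lr} cannot be improved unless the drift is restricted.

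Section~\ref{sec:finite} shows that orbits are the only obstruction for finite families of drifts. On any compact metric space, the price of adaptation is $\ell/\sqrt n$, where $\ell$ is the length of the longest orbit with $\lceil\sqrt n\,\rceil$ steps (Theorem~\ref{thm:orbit}).

Section~\ref{sec:ot} turns to optimal transport maps of H\"older smoothness $\alpha$ in dimension $d$. We determine their extremal orbit length (Theorem~\ref{thm:length}) and give a learning rule for infinite families (Theorem~\ref{thm:clip}). Up to logarithms, the resulting minimax rates are
\[
\begin{array}{l|ccc}
 & \alpha\le d/2-1 & d/2-1\le\alpha\le d-1 & \alpha>d-1\\ \hline
\text{worst parametric family}\rule{0pt}{13pt} & n^{-1/4} & n^{-1/4} & n^{-\alpha/(2\alpha+2d-2)}\\
\text{all $\alpha$-smooth drifts} & n^{-\alpha/(2\alpha+d-2)} & n^{-1/4} & \text{exponent in }(1/4,1/2)
\end{array}
\]
(Corollary~\ref{co:param} and Theorem~\ref{thm:holder}). For the last entry we give explicit upper and lower bounds, but they do not match. We do not address computational efficiency.

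Section~\ref{sec:app} extends the guarantees to targets that follow the model only approximately. The proofs are collected in the appendices.

\section{Minimax excess risk under transport-based drift}\label{sec:setup}

Let $(\cX,d_\cX)$ be a compact metric space and let $\cT$ be a family of homeomorphisms of $\cX$, known to the learner. Nature picks any distribution $P$ on $\cX\times\cY$ and any $T\in\cT$. The target $Q$ is the law of $(T(X),Y)$, and the two feature marginals are $\mu$ and $\nu=T_\#\mu$. The learner receives independent i.i.d.\ samples $(X_i,Y_i)_{i\le n}$ from $P$ and $(X_j')_{j\le m}$ from $\nu$, with $m\ge n$. We write $\mu_n$ and $\nu_m$ for the empirical feature distributions.

\begin{definition}
The \emph{minimax excess risk} is
\[
\cE_n(\cT,\cF):=\inf_{\wh f}\ \sup_{P,\ T\in\cT}\ \E\big[R(Q,\wh f)-R^*(Q,\cF)\big],
\]
where the infimum is over all, possibly randomized, rules with values in $\cF$.
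\end{definition}

We omit $m$ from the notation because our upper bounds hold for every $m\ge n$, and our lower bounds hold even if $\nu$ is revealed to the learner. Our conditions on $\cF$ follow \cite{lr}. Covering numbers $\cN(\cdot,u)$ are taken in the uniform metric, with centers in the set being covered.

\begin{assumption}\label{as:F}
The functions in $\cF$ are bounded and $L$-Lipschitz in $x$, and $\comp(\cF):=\int_0^\infty\sqrt{\log\cN(\cF,u)}\dd u$ is finite.
\end{assumption}

We write $\cE_n(\cT)$ for the supremum of $\cE_n(\cT,\cF)$ over all label spaces and all such classes with $L=1$ and $\comp(\cF)\le\diam(\cX)$.

\subsection{Excess risk vs.\ transport error}

Our upper bounds transport the labeled sample and then minimize the empirical risk. For a data-dependent map $\wh T:\cX\to\cX$, put
\begin{equation}\label{eq:erm}
\wh f:=\argmin_{f\in\cF}\frac1n\sum_{i=1}^nf(\wh T(X_i),Y_i),\qquad
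\err(\wh T):=\frac1n\sum_{i=1}^nd_\cX(\wh T(X_i),T(X_i)).
\end{equation}
As usual, we assume that the minimum is attained.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{as:F}, $\E[R(Q,\wh f)-R^*(Q,\cF)]\le 24\,\comp(\cF)/\sqrt n+2L\,\E[\err(\wh T)]$.
\end{proposition}

All our lower bounds hold for one fixed class $\cF_0=\{f_0,f_1\}$. Its labels are pairs $y=(y_1,y_2)\in\cX\times[0,\diam(\cX)]$, and
\[
f_1(x,y):=d_\cX(x,y_1),\qquad f_0(x,y):=y_2 .
\]
Thus the learner either uses the feature to predict $y_1$ or abstains at cost $y_2$. Note that $\cE_n(\cT)\ge\cE_n(\cT,\cF_0)$.

\begin{proposition}\label{prop:lower}
Fix a measurable map $T':\cX\to\cX$ and let $\theta(\mu,T):=\int d_\cX(T(x),T'(x))\,\mu(\mathrm dx)$. Let $\Pi_0,\Pi_1$ be priors on pairs $(\mu,T)$ that all have the same target marginal $T_\#\mu$. Suppose that the two induced laws of $(X_1,\dots,X_n)$ are within $1/2$ in total variation, and that
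\[
\Pi_0(\theta\le\bar\theta-s)\ge7/8,\qquad \Pi_1(\theta\ge\bar\theta+s)\ge7/8
\]
for some $\bar\theta,s>0$. Then every rule for $\cF_0$ has worst-case expected excess risk at least $s/8$ over these pairs.
\end{proposition}

\subsection{An illustrative example: sliding along an orbit}

Throughout, $J_n:=\lceil\sqrt n\,\rceil$, and $(\pi_j)_{j\in\mathbb Z}$ is the probability vector proportional to $(4J_n-|j|)_+^2$. These weights vary so slowly that $n$ samples cannot reliably detect a shift of the index by one. This has the following consequence.

\begin{lemma}\label{lm:slide}
Suppose that $T(x_j)=T'(x_{j+1})$ for $|j|<4J_n$. Even if the drift is known to be $T$ or $T'$, every rule for $\cF_0$ has worst-case expected excess risk at least $\frac1{16}\sum_j\pi_j\,d_\cX(T(x_j),T'(x_j))$.
\end{lemma}

For example, take $\cX=[-1,1]^2$ and $0<\varrho\le1$, and set
\[
x_j=\Big(\frac{j\varrho}{5J_n},\,0\Big),\qquad z_j=x_j+\big(0,(-1)^j\varrho\big),\qquad T'(x_j)=z_j,\quad T(x_j)=z_{j+1}.
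\]
The sources lie on the first axis, and both maps are increasing in the first coordinate. So both are optimal for the quadratic cost and invertible on the supports, and $W_2(P,Q)\le2\varrho$. The two maps differ by at least $2\varrho$ at each $x_j$. By Lemma~\ref{lm:slide}, the excess risk is at least $\varrho/8$, whatever the value of $n$. Optimality and invertibility of the drift therefore do not suffice to remove the first term of \eqref{eq:lr}.

\section{Guarantees for finite families of drifts}\label{sec:finite}

In Lemma~\ref{lm:slide}, the points $z_j=T'(x_j)$ form an orbit of $T\circ T'^{-1}$. This suggests a complexity measure.

\begin{definition}
The \emph{orbit length} of $\cT$ at horizon $J$ is
\[
\ell_J(\cT):=\sup\Big\{\sum_{j=0}^{J-1}d_\cX(z_j,z_{j+1})\ :\ T,T'\in\cT,\ z_0\in\cX,\ z_{j+1}=T(T'^{-1}(z_j))\Big\}.
\]
\end{definition}

Short orbits can be turned into tests. Let $t=\ell_{J_n}(\cT)/J_n$. For each map $U=T_1\circ T_2^{-1}$ with $T_1,T_2\in\cT$, define
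\begin{equation}\label{eq:psi}
\psi_U(z):=\sup_{K\ge0}\ \sum_{j=0}^{K-1}\big(d_\cX(U^jz,U^{j+1}z)-t\big),
\end{equation}
and select the drift
\begin{equation}\label{eq:md}
\wh T:=\argmin_{T'\in\cT}\ \max_U\Big|\int\psi_U\dd(T'_\#\mu_n-\nu_m)\Big|.
\end{equation}

\begin{theorem}\label{thm:orbit}
For every family $\cT$ and every $n$,
\[
\cE_n(\cT,\cF_0)\ge\frac{\ell_{J_n}(\cT)}{480\sqrt n}.
\]
If $\cT$ is finite and Assumption~\ref{as:F} holds, then the rule given by \eqref{eq:erm} and \eqref{eq:md} satisfies
\[
\E\big[R(Q,\wh f)-R^*(Q,\cF)\big]\le\frac{24\,\comp(\cF)}{\sqrt n}+10L\sqrt{\log|\cT|}\ \frac{\ell_{J_n}(\cT)}{\sqrt n}.
\]
\end{theorem}

The first term of the upper bound is present even without drift. The second matches the lower bound up to $\sqrt{\log|\cT|}$, with absolute constants. In particular, a finite family admits distribution-free adaptation if and only if $\ell_J(\cT)=o(J)$. For two distinct rotations of a circle, $\ell_J$ is linear in $J$ and adaptation is impossible. For increasing maps of $[0,1]$, orbits are monotone, so $\ell_J\le1$ and the excess risk is $O(n^{-1/2})$.

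\begin{remark}
Functions of the form \eqref{eq:psi} are known in ergodic optimization as sub-actions \cite{jenkinson}, and \eqref{eq:md} is a minimum distance estimate in the style of Yatracos \cite{yatracos}. The measures in Lemma~\ref{lm:slide} are smoothed versions of the almost invariant measures in the Krylov--Bogolyubov argument. The smoothing makes an orbit with $\sqrt n$ points suffice, where uniform weights would need $n$.
\end{remark}

\section{Guarantees for optimal transport drifts}\label{sec:ot}

From now on, $\cX=[0,1]^d$ with $d\ge2$ and the Euclidean norm $|\cdot|$. Fix $\alpha\ge1$ and $B\ge2$, and put $k:=\alpha+1$ and $r:=\lceil k\rceil-1$. The norm $\|w\|_{C^k}$ is the maximum, over $\R^d$, of the operator norms of the derivatives of orders $0,\dots,r$ and the $(k-r)$-H\"older constant of $D^rw$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,\alpha,B$.

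\begin{assumption}\label{as:T}
The drift is $T_w:=\id+\nabla w$ for some $w\in\cW\subseteq\cW_\alpha$. Here $\cW_\alpha$ is the set of $w:\R^d\to\R$ such that $\|w\|_{C^k}\le B$, the function $|x|^2/2+w(x)$ is $(1/B)$-strongly convex, and $T_w(\cX)=\cX$.
\end{assumption}

As the gradient of a convex function, $T_w$ is optimal for the quadratic cost from every source. Since $P$ is arbitrary, the condition $T_w(\cX)=\cX$ is only a normalization: one can cut off $w$ far from the data and rescale, at the price of a larger $B$. We identify $\cW$ with $\{T_w:w\in\cW\}$ and compute its covering numbers in the uniform metric on $\cX$. Two exponents will recur:
\[
\kappa:=\Big(1-\frac{d-1}{\alpha}\Big)_+,\qquad
\gamma:=\frac1{4-2\kappa}=\max\Big\{\frac14,\ \frac{\alpha}{2(\alpha+d-1)}\Big\}.
\]

\subsection{Orbit length under smoothness}

An orbit of the pair $(T_w,\id)$ is a run of gradient ascent, $z_{j+1}=z_j+\nabla w(z_j)$. More generally, along any orbit, the difference of the two potentials moves monotonically, by at least a constant times the squared step. This rules out cycles and gives $\ell_J\le C\sqrt J$, which explains why optimality of a regular drift makes adaptation possible.

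To attain $\sqrt J$, an orbit must cross a range of values of order one while the gradient stays near zero. The Morse--Sard theorem forbids this for sufficiently smooth functions. We use its quantitative form, due to Yomdin \cite{yomdin}, through the next lemma. Let $b:=1/(8(1+B))$.

\begin{lemma}\label{lm:sard}
There is a constant $C_0=C_0(d,\alpha,B)\ge1$ with the following property. For every $\xi$ with $\|\xi\|_{C^k}\le2B$ and every $t\in(0,1]$, some nondecreasing $1$-Lipschitz function $g:\R\to[0,C_0t^\kappa]$ satisfies
\[
g\big(\xi(x)\big)-g\big(\xi(x)-b|\nabla\xi(x)|^2\big)\ge\tfrac12\,b\,t\,|\nabla\xi(x)|
\qquad\text{for all $x\in\cX$ with }|\nabla\xi(x)|>t.
\]
\end{lemma}

The resulting bound on the orbit length is sharp.

\begin{theorem}\label{thm:length}
For all $J\ge2$,
\[
\ell_J(\cW_\alpha)\asymp J^{1-2\gamma}=J^{\min\{1/2,\ (d-1)/(\alpha+d-1)\}},
\]
except that for $\alpha=d-1$ the lower bound has an extra factor $(\log J)^{-d/2}$. For each $J$, the lower bound is attained by a family $\{0,w\}$.
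\end{theorem}

\begin{remark}
For the lower bound we make gradient ascent follow a Hilbert curve whose blocks have been pulled apart. The model for this is Whitney's function that is not constant on an arc of critical points \cite{whitney}. Functions built around a path also appear in lower bounds for finding stationary points \cite{bubeck}. The function $g$ in Lemma~\ref{lm:sard} plays the role of a Kurdyka--\L ojasiewicz desingularizing function \cite{kurdyka} at resolution $t$.
\end{remark}

\subsection{Excess risk bound for infinite families}

The tests \eqref{eq:psi} involve many iterates of a map, so they are unstable under approximation of $\cW$ by a finite net. We replace them by tests that use one step. Define the Moreau envelope
\[
w^c(z):=\min_{x\in\R^d}\big\{w(x)+\tfrac12|x-z|^2\big\}.
\]
Fix $t\in(0,1]$. Let $\cW^{(t)}$ be a minimal net of $\cW$ of radius $u_t:=c_0t^{k/\alpha}$, where $c_0=c_0(d,\alpha,B)\in(0,1]$ is small. Let $\cG_t$ be the set of nondecreasing $1$-Lipschitz functions from $\R$ to $[0,C_0t^\kappa]$. We solve the minimax problem
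\begin{equation}\label{eq:clip}
\wh w:=\argmin_{w\in\cW^{(t)}}\ \sup_{w'\in\cW^{(t)},\ g\in\cG_t}\Big\{\int g(w-w')\dd\mu_n-\int g(w^c-w'^c)\dd\nu_m\Big\}.
\end{equation}

\begin{theorem}\label{thm:clip}
Under Assumptions~\ref{as:F} and \ref{as:T}, the rule \eqref{eq:erm} with $\wh T=T_{\wh w}$ satisfies, for every $P$,
\[
\E\big[R(Q,\wh f)-R^*(Q,\cF)\big]\le\frac{24\,\comp(\cF)}{\sqrt n}
+CL\Big(t+\frac1{t\sqrt n}\int_0^{t^\kappa}\sqrt{1+\log\cN(\cW,v\vee u_t)}\dd v\Big).
\]
\end{theorem}

\begin{remark}
With $g(s)=s$, problem \eqref{eq:clip} becomes the semi-dual estimator of \cite{hr}. Its $n^{-1/4}$ guarantee for classes of small entropy is known \cite{vacher,divol}, and for $\kappa=0$ our argument is essentially that one, run on a net. For $\kappa>0$ the clipping by $g$ is needed. Indeed, let $\cW=\{0,w\}$ and $T=\id$, and let $\mu$ be uniform on two points at which $|\nabla w|=n^{-1/4}$ and the values of $w$ differ by a constant. The signal and the noise of the semi-dual are then both of order $n^{-1/2}$. It therefore makes an error of $n^{-1/4}$ with constant probability, however smooth $w$ is. Pairwise comparison through a bounded transformation is also the idea behind $\rho$-estimation \cite{bbs}.
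\end{remark}

\subsection{Example bounds}

We first consider parametric families.

\begin{corollary}\label{co:param}
Suppose that $\cN(\cW,v)\le(A/v)^D$ for $0<v\le1$, where $A,D\ge1$. Then, for $n\ge3$,
\[
\cE_n(\cW)\le C\big(D\log(An)/n\big)^{\gamma}.
\]
Conversely, for each $n\ge3$ there is a two-element family $\cW\subset\cW_\alpha$ with $\cE_n(\cW,\cF_0)\ge c\,n^{-\gamma}$. For $\alpha=d-1$, this lower bound has an extra factor $(\log n)^{-d/2}$.
\end{corollary}

So no finite amount of smoothness guarantees the rate $n^{-1/2}$ of affine drifts \cite{flamary}, even when there are only two candidates. Next we consider the whole H\"older class.

\begin{theorem}\label{thm:holder}
The following hold for all large $n$, with the lower bounds attained by $\cF_0$.
\begin{enumerate}
\item[(i)] If $\alpha<d/2-1$, then $c\,n^{-\alpha/(2\alpha+d-2)}/\log n\le\cE_n(\cW_\alpha)\le C\,n^{-\alpha/(2\alpha+d-2)}$.
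\item[(ii)] If $d/2-1<\alpha<d-1$, then $\cE_n(\cW_\alpha)\asymp n^{-1/4}$. At the two endpoints this holds up to powers of $\log n$.
\item[(iii)] If $\alpha>d-1$, then $c\,n^{-\gamma}\le\cE_n(\cW_\alpha)\le C\,n^{-\gamma'}$, where
\[
\gamma':=\frac1{4-2\kappa+\kappa d/(\alpha+1)}\qquad\text{and}\qquad\frac14<\gamma'<\gamma<\frac12 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The rate in (i) is the one found by H\"utter and Rigollet \cite{hr} for estimating $T$ when the source density is bounded above and below; see \cite{bm} for Lipschitz maps under weak conditions on the source. In this range, dropping the density assumption costs nothing. Moreover, a method that avoids estimating $T$, as in \cite{lr}, can gain at most a logarithm in the worst case. For $\alpha>d/2-1$, their rate continues to improve, whereas the distribution-free rate stays at $n^{-1/4}$ until $\alpha=d-1$.
\end{remark}

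\begin{remark}
A lower bound of $n^{-1/4}$ is known for estimating discontinuous transport maps in $L^2$ \cite{pooladian}. There, a mass of order $n^{-1/2}$ is moved by a constant distance, which changes a Lipschitz risk by only $O(n^{-1/2})$. Part (ii) requires an \emph{average} displacement of order $n^{-1/4}$ to go undetected.
\end{remark}

\section{Application: Approximately label-preserving drift}\label{sec:app}

In the model of Section~\ref{sec:ot}, $W_2(P,Q)=W_2(\mu,\nu)$ \cite[Lemma~3]{lr}. The gap between these two distances thus measures how far a general target is from the model. Let $\cY$ be a bounded Polish metric space, and give $\cX\times\cY$ the $\ell_2$ product metric.

\begin{corollary}\label{co:robust}
Let $Q$ be any distribution whose feature marginal is $\nu=(T_w)_\#\mu$ for some $w\in\cW$. Suppose that $\cF$ satisfies Assumption~\ref{as:F} and that its members are $L$-Lipschitz on $\cX\times\cY$. Then the bound of Theorem~\ref{thm:clip} holds with the additional term
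\[
2L\sqrt{(1+B)\big(W_2^2(P,Q)-W_2^2(\mu,\nu)\big)}.
\]
\end{corollary}

In contrast to \eqref{eq:lr}, the term that persists as $n\to\infty$ involves only the part of the transport cost that the feature marginals do not account for.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:setup}}

\subsection{Proof of Proposition~\ref{prop:upper}}
Let $Q_n$ be the empirical distribution of the points $(T(X_i),Y_i)$, which are i.i.d.\ from $Q$. The objective in \eqref{eq:erm} differs from $R(Q_n,f)$ by at most $L\,\err(\wh T)$. Hence, for any fixed $f\in\cF$,
\[
R(Q,\wh f)\le\sup_{f'\in\cF}\{R(Q,f')-R(Q_n,f')\}+R(Q_n,f)+2L\,\err(\wh T).
\]
By symmetrization and Dudley's inequality, the supremum has expectation at most $24\,\comp(\cF)/\sqrt n$. Take expectations, and then the infimum over $f$.

\subsection{Proof of Proposition~\ref{prop:lower}}
Give each source point the label $Y=(T'(X),\bar\theta)$. Then $R(Q,f_1)=\theta$ and $R(Q,f_0)=\bar\theta$. The labels are a fixed function of the features, and the target sample is independent of them with a fixed law. So the two laws of the entire data set are within $1/2$ in total variation.

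It follows that the probability of returning $f_0$ under $\Pi_0$ and the probability of returning $f_1$ under $\Pi_1$ add up to at least $1/2$. Outside two events of probability at most $1/8$ each, these choices have excess risk at least $s$. The two Bayes risks therefore add up to at least $s/4$.

\subsection{Proof of Lemma~\ref{lm:slide}}
Let $\mu_1=\sum_j\pi_j\delta_{x_j}$ and $\mu_0=\sum_j\pi_j\delta_{x_{j+1}}$, so that $T_\#\mu_1=T'_\#\mu_0$. With $K=4J_n$, the normalizing constant of $\pi$ is $Z=K(2K^2+1)/3\in[2K^3/3,K^3]$. Therefore
\[
\sum_j\big(\sqrt{\pi_j}-\sqrt{\pi_{j-1}}\big)^2=\frac{2K}{Z}\le\frac3{K^2}.
\]
By data processing, this bounds the squared Hellinger distance between $\mu_0$ and $\mu_1$, even if some of the $x_j$ coincide. So $\mu_0^{\otimes n}$ and $\mu_1^{\otimes n}$ are within $\sqrt{3n}/K<1/2$ in total variation. Apply Proposition~\ref{prop:lower} to the point masses at $(\mu_0,T')$ and $(\mu_1,T)$, with $\bar\theta=s=\theta(\mu_1,T)/2$.

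\begin{remark}
On $[0,1]^d$, this argument also works with binary labels and linear losses. Label $x$ by the sign of the $i$th coordinate of $T(x)-T'(x)$, and use the loss $1+yx^{(i)}$. For a suitable $i$, its target risks in the two instances differ by at least $\theta(\mu_1,T)/d-C/\sqrt n$. As the second hypothesis, take the constant halfway between these risks.
\end{remark}

\section{Proofs for Section~\ref{sec:finite}}

\subsection{Proof of Theorem~\ref{thm:orbit}}
Write $J=J_n$ and $\ell=\ell_J(\cT)$.

\emph{Lower bound.} Choose $T,T'$ and an orbit whose first $J$ steps have total length at least $\ell/2$. Extend it to all $j\in\mathbb Z$ and put $x_j=T'^{-1}(z_j)$, so that $T(x_j)=z_{j+1}=T'(x_{j+1})$. For $0\le j<J$ we have $\pi_j\ge(3J)^2/(4J)^3$. Lemma~\ref{lm:slide} gives the lower bound $9\ell/(2048J)$, which is at least $\ell/(480\sqrt n)$ because $J\le2\sqrt n$.

\emph{Upper bound.} We may assume $|\cT|\ge2$. Cutting an orbit with $K$ steps into pieces with at most $J$ steps shows that its length is at most $\lceil K/J\rceil\ell\le\ell+Kt$. Hence $0\le\psi_U\le\ell$. As a supremum of continuous functions, $\psi_U$ is Borel. Separating the first term in \eqref{eq:psi} gives
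\[
d_\cX(z,Uz)\le t+\psi_U(z)-\psi_U(Uz).
\]
Take $U=T\circ\wh T^{-1}$ and $z=\wh T(X_i)$, and average over $i$. The triangle inequality and the definition of $\wh T$ yield
\[
\err(\wh T)\le t+\int\psi_U\dd(\wh T_\#\mu_n-T_\#\mu_n)\le t+2\max_{U'}\Big|\int\psi_{U'}\dd(T_\#\mu_n-\nu_m)\Big|.
\]
Now $T_\#\mu_n$ and $\nu_m$ are independent empirical measures of $\nu$. By Hoeffding's lemma, each of the at most $|\cT|^2$ integrals is centered and subgaussian with variance proxy $\ell^2/(2n)$. Therefore
\[
\E[\err(\wh T)]\le\frac{\ell}{\sqrt n}\Big(1+2\sqrt{\log(2|\cT|^2)}\Big)\le5\,\ell\sqrt{\frac{\log|\cT|}{n}},
\]
and Proposition~\ref{prop:upper} completes the proof.

\section{Proofs for Section~\ref{sec:ot}}

For $w\in\cW_\alpha$, define
\[
\Gamma_w(x,z):=w(x)+\tfrac12|x-z|^2-w^c(z).
\]
As a function of $x$, this is $(1/B)$-strongly convex, has minimum value zero, and has the $(1+B)$-Lipschitz gradient $T_w(x)-z$. Consequently,
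\begin{equation}\label{eq:gap}
4b\,|T_w(x)-z|^2\le\Gamma_w(x,z)\le\tfrac B2\,|T_w(x)-z|^2 .
\end{equation}
For $z\in\cX$, the minimizer $T_w^{-1}(z)$ lies in $\cX$. Hence $w\mapsto w^c$ is $1$-Lipschitz in the uniform metric on $\cX$. The same contraction property underlies the bounds of \cite{lr}.

\subsection{Proof of Lemma~\ref{lm:sard}}
We use the following result of Yomdin \cite{yomdin}; see also \cite[Ch.~1]{yc}.

\begin{proposition}\label{prop:yomdin}
Let $p$ be a polynomial of degree at most $r$ on $\R^d$, let $O$ be a ball of radius $h$, and let $\tau>0$. Then $\{p(x):x\in O,\ |\nabla p(x)|\le\tau\}$ can be covered by $N(d,r)$ intervals of length $\tau h$, where $N(d,r)$ depends only on $d$ and $r$.
\end{proposition}

Let $I(x)=[\xi(x)-b|\nabla\xi(x)|^2,\ \xi(x)]$, and define the compact set
\[
A_\tau:=\bigcup\big\{I(x):x\in\cX,\ |\nabla\xi(x)|\le2\tau\big\}\subseteq[-3B,2B].
\]
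We claim that its Lebesgue measure satisfies $|A_\tau|\le C\tau^\kappa$. This is clear if $\kappa=0$ or $\tau\ge1$. Otherwise, cover $\cX$ by $Ch^{-d}$ balls of radius $h=\tau^{1/\alpha}\ge\tau$. On each ball, the Taylor polynomial $p$ of $\xi$ of degree $r$ satisfies $|\xi-p|\le C\tau h$ and $|\nabla\xi-\nabla p|\le C\tau$. If $x$ is in the ball and $|\nabla\xi(x)|\le2\tau$, then $|\nabla p(x)|\le C\tau$, and $I(x)$ lies within $C\tau h$ of $p(x)$. By Proposition~\ref{prop:yomdin}, the ball contributes measure at most $C\tau h$. Summing over the balls gives $|A_\tau|\le C\tau h^{1-d}=C\tau^\kappa$.

Now define
\[
g(s):=\sum_{i\ge0}2^{-i-1}\,\big|A_{2^it}\cap(-\infty,s]\big|.
\]
This function is nondecreasing and $1$-Lipschitz. Since $\kappa<1$, we have $g\le C\sum_i2^{-i}(2^it)^\kappa\le C_0t^\kappa$. If $2^it<|\nabla\xi(x)|\le2^{i+1}t$, then $I(x)\subseteq A_{2^it}$. So $g$ increases across $I(x)$ by at least $2^{-i-1}b|\nabla\xi(x)|^2\ge\frac12bt|\nabla\xi(x)|$.

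\subsection{Proof of Theorem~\ref{thm:length}: upper bound}
Consider an orbit of $T_w\circ T_{w'}^{-1}$. Put $x_j=T_{w'}^{-1}(z_j)$ and $\xi=w'-w$. Then $T_w(x_j)=T_{w'}(x_{j+1})=z_{j+1}$ and $\nabla\xi(x_j)=z_j-z_{j+1}$. The minima defining $w^c(z_{j+1})$ and $w'^c(z_{j+1})$ are attained at $x_j$ and $x_{j+1}$, respectively. Together with \eqref{eq:gap}, this gives
\[
\xi(x_j)-\xi(x_{j+1})=\Gamma_{w'}(x_j,z_{j+1})+\Gamma_w(x_{j+1},z_{j+1})\ge b|\nabla\xi(x_j)|^2 .
\]
With $g$ from Lemma~\ref{lm:sard}, it follows that
\[
|z_j-z_{j+1}|\le t+\frac2{bt}\big(g(\xi(x_j))-g(\xi(x_{j+1}))\big).
\]
The sum over $j$ telescopes, so $\ell_J(\cW_\alpha)\le Jt+Ct^{\kappa-1}$. Take $t=J^{-1/(2-\kappa)}=J^{-2\gamma}$.

\subsection{Proof of Theorem~\ref{thm:length}: lower bound}
We build a long curve along which arc length extends to a $C^k$ function, and then check that gradient ascent follows it. All constants are independent of the depth $q\ge2$ of the construction.

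\paragraph{Step 1: a stretched Hilbert curve.}
The discrete Hilbert curve \cite{butz} is an ordering of $\{0,\dots,2^q-1\}^d$ with two properties: consecutive points are lattice neighbors, and the points of each dyadic block are visited consecutively. Suppose an edge of this path changes a coordinate between $i-1$ and $i$. Its \emph{level} is the exponent $e(i)$ of the largest power of $2$ dividing $i$. An edge joins two different blocks of side $2^l$ exactly when its level is at least $l$.

Put $s_l:=\lceil2^{ld/k}\rceil$, and define $F(0)=0$ and $F(i)=F(i-1)+s_{e(i)}$. Apply $F$ to every coordinate of every vertex, and join consecutive images by segments. The result is a self-avoiding axis-parallel path with vertices in $\mathbb Z^d$, in which an edge of level $l$ has length $s_l$. It lies in a cube of side
\begin{equation}\label{eq:side}
M_0=\sum_{l<q}2^{q-l-1}s_l\asymp
\begin{cases}2^{qd/k},&k<d,\\ q\,2^q,&k=d,\\ 2^q,&k>d.\end{cases}
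\end{equation}
A block of side $2^l$ contains fewer than $2^{d(l-j)}$ edges of level $j$. Since $k\ge2$, the length of the stretched path inside it is at most
\begin{equation}\label{eq:block}
\sum_{j<l}2^{d(l-j)}s_j\le C\,2^{dl}.
\end{equation}
In particular, the total length is of order $2^{dq}$.

We claim that the distance along the path between any two of its points satisfies
\begin{equation}\label{eq:chord}
\mathrm{arc}(x,x')\le C\big(|x-x'|+|x-x'|^k\big).
\end{equation}
If $x$ and $x'$ lie on the same edge or on consecutive edges, then $\mathrm{arc}(x,x')\le\sqrt2\,|x-x'|$. Otherwise they lie on disjoint edges. These are edges of a product grid, so the distance between them is attained at endpoints $a\ne a'$, where $a$ belongs to the edge of $x$. Let the smallest block containing both $a$ and $a'$ have side $2^{l+1}$. A gap of level $l$ separates $a$ from $a'$ in some coordinate, so
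\[
|x-x'|\ge|a-a'|\ge s_l\ge2^{ld/k}.
\]
By \eqref{eq:block}, $\mathrm{arc}(a,a')\le C2^{dl}\le C|x-x'|^k$.

Between two distinct edges of level at least $l+2$, the path traverses a whole block of side $2^{l+2}$. But $a$ and $a'$ are fewer than $2^{d(l+1)}$ edges apart. So one of our two edges, say that of $x'$, has level at most $l+1$. Then $|x'-a'|\le s_{l+1}\le C|x-x'|$, and the triangle inequality gives $|x-a|\le C|x-x'|$ as well. Since $\mathrm{arc}(x,x')\le|x-a|+\mathrm{arc}(a,a')+|a'-x'|$, this proves \eqref{eq:chord}.

\paragraph{Step 2: the potential.}
Round each corner of the path, within distance $1/4$ of the corner, using copies of one fixed smooth planar arc. Arc lengths and distances change by bounded factors, so \eqref{eq:chord} still holds. We obtain a smooth unit-speed curve $\omega:[0,\Lambda]\to\R^d$ with $\Lambda\asymp2^{dq}$.

Up to lattice translations, this curve has only finitely many local configurations. Hence there is a constant $r_0\in(0,1/4)$ such that each point $z$ within $3r_0$ of $\omega([1,\Lambda-1])$ has a unique nearest point $\omega(\sigma(z))$ on the curve. On this neighborhood, the functions
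\[
\sigma(z)\qquad\text{and}\qquad\rho(z):=|z-\omega(\sigma(z))|^2
\]
are smooth, with derivatives of orders $1,\dots,r+1$ bounded by $C$. Let $\phi:=\sigma-\rho$, and let $E$ be the closed $r_0$-neighborhood of $\omega([1,\Lambda-1])$.

Write $p_z$ for the Taylor polynomial of $\phi$ of degree $r$ at $z$. Then
\begin{equation}\label{eq:whitney}
|D^j\phi(z')-D^jp_z(z')|\le C|z-z'|^{k-j}\qquad(z,z'\in E,\ 0\le j\le r).
\end{equation}
For $|z-z'|\le r_0$ this is Taylor's theorem, because $r+1\ge k$. For $|z-z'|>r_0$, every term involving a derivative of positive order is at most $C|z-z'|^{k-j}$. The only other term occurs for $j=0$, and it satisfies $|\phi(z')-\phi(z)|\le C|z-z'|^k$ by \eqref{eq:chord}.

Set $M=3(M_0+2)$, and translate the curve so that $E/M\subseteq[1/3,2/3]^d$. On $E/M$ define $v(x):=M^{-k}\phi(Mx)$. This scaling preserves \eqref{eq:whitney}. By \eqref{eq:side} we have $\Lambda\le CM^k$, so $v$ and its derivatives up to order $r$ are bounded by $C$. Whitney's extension theorem \cite[Ch.~VI, Thm.~4]{stein} says that a bounded jet satisfying \eqref{eq:whitney} on a closed set extends to $\R^d$, with a $C^k$ norm bound that does not depend on the set. So we may assume that $\|v\|_{C^k}\le C$ on $\R^d$.

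Let $\chi_0$ be a fixed smooth function supported in $(0,1)^d$ and equal to one near $[1/3,2/3]^d$. Put $w:=\varepsilon\chi_0v$. For a small constant $\varepsilon>0$ we have $\|w\|_{C^k}\le1/2$. Then $|x|^2/2+w$ is $(1/2)$-strongly convex, and $T_w$ is a homeomorphism of $\R^d$ that fixes every point outside $\cX$. Hence $w\in\cW_\alpha$.

\paragraph{Step 3: the orbit.}
In the coordinates $z=Mx$, the map $T_w$ acts on $E$ by
\[
z^+=z+\tau\nabla\phi(z),\qquad\tau:=\varepsilon M^{2-k}\le\varepsilon.
\]
We have $\nabla\rho=2(z-\omega(\sigma))$, so $|\nabla\rho|^2=4\rho$. Since $\sigma$ is constant along normal rays, $\nabla\sigma\cdot\nabla\rho=0$. Moreover, $|\nabla\sigma|=1+O(\sqrt\rho)$. Taylor's theorem gives
\[
\rho(z^+)\le(1-4\tau)\rho(z)+C\tau^2,\qquad
\sigma(z^+)=\sigma(z)+\tau|\nabla\sigma(z)|^2+O(\tau^2).
\]
Start at $\omega(2)$, and decrease $\varepsilon$ if necessary. By induction, for as long as $\sigma\le\Lambda-2$, the orbit satisfies $\rho\le C\tau<r_0^2$ and remains in $E$. During this time, each step increases $\sigma$ by an amount in $[\tau/2,2\tau]$ and has length at least $\tau/2$.

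In the original coordinates, the orbit therefore makes at least
\[
J(q):=\Big\lfloor\frac{\Lambda-4}{2\tau}\Big\rfloor\asymp2^{dq}M^{k-2}
\]
steps, each of length at least $\tau/(2M)=\varepsilon M^{-\alpha}/2$. Given $J$, take the least $q\ge2$ with $J(q)\ge J$. Then $J\asymp J(q)$ and $\ell_J(\{0,w\})\ge cJM^{-\alpha}$. By \eqref{eq:side},
\[
J\asymp M^{2\alpha}\ \ (k<d),\qquad J\asymp M^{2\alpha}q^{-d}\ \ (k=d),\qquad J\asymp M^{\alpha+d-1}\ \ (k>d).
\]
Solving for $M$, and using $q\asymp\log J$, gives the three stated lower bounds.

\subsection{Proof of Theorem~\ref{thm:clip}}
Let $T=T_{w_0}$ be the true drift, and choose $w_1\in\cW^{(t)}$ within $u_t$ of $w_0$. The Landau--Kolmogorov inequality on the cube,
\[
\sup_\cX|\nabla\xi|\le C\big(\sup_\cX|\xi|\big)^{\alpha/k}\,\|\xi\|_{C^k}^{1/k},
\]
shows that $|T_{w_1}-T|\le t/2$ on $\cX$ if $c_0$ is small. Put $G_w(x):=\Gamma_w(x,T(x))\ge0$. By \eqref{eq:gap}, $G_{w_1}\le\beta:=Bt^2/8$.

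Let $D_g(w,w')$ be the expression in braces in \eqref{eq:clip}. Let $\wt D_g(w,w')$ be the same expression with $T_\#\mu_n$ in place of $\nu_m$. By the definition of $\Gamma_w$,
\begin{equation}\label{eq:Dt}
\wt D_g(w,w')=\int\big[g(w-w')-g(w-w'-G_w+G_{w'})\big]\dd\mu_n .
\end{equation}
The two expressions differ by at most
\[
\Delta:=\sup_{w,w'\in\cW^{(t)},\ g\in\cG_t}\Big|\int g(w^c-w'^c)\dd(T_\#\mu_n-\nu_m)\Big|.
\]

Since $g$ is nondecreasing and $1$-Lipschitz, \eqref{eq:Dt} gives $\wt D_g(w_1,w')\le\beta$ for all $w'$ and $g$. The definition of $\wh w$ then implies $\wt D_g(\wh w,w_1)\le\beta+2\Delta$ for every $g\in\cG_t$. Put $\xi=\wh w-w_1$. Using \eqref{eq:Dt} and $G_{w_1}\le\beta$ once more, we get
\[
\int\big[g(\xi)-g(\xi-G_{\wh w})\big]\dd\mu_n\le2\beta+2\Delta\qquad\text{for all }g\in\cG_t .
\]
Take the function $g$ that Lemma~\ref{lm:sard} assigns to $\xi$. The integrand is nonnegative. Wherever $|\nabla\xi|>t$, we have $|T_{\wh w}-T|\ge|\nabla\xi|/2$, and so $G_{\wh w}\ge b|\nabla\xi|^2$ by \eqref{eq:gap}. At such points the integrand is at least $\frac12bt|\nabla\xi|$. Hence
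\begin{equation}\label{eq:errbound}
\err(T_{\wh w})\le\frac t2+\int|\nabla\xi|\dd\mu_n\le\frac{3t}2+\frac{4(\beta+\Delta)}{bt}\le C\Big(t+\frac\Delta t\Big).
\end{equation}

It remains to bound $\E\Delta$. Put $V=C_0t^\kappa$, and fix a probability measure $\lambda$ on $\cX$ and $0<v\le V$. Replace $w$ and $w'$ by their nearest centers in a $v$-cover of $\cW^{(t)}$ with at most $\cN(\cW,v\vee u_t)$ centers from $\cW$. This changes $g(w^c-w'^c)$ by at most $2v$. For each pair of centers, cover $\cG_t$ in $L^2$ of the image of $\lambda$ under $w^c-w'^c$. Monotone functions with values in $[0,V]$ have $L^2$ entropy at most $CV/v$ at scale $v$, under any probability measure \cite[Thm.~2.7.5]{vw}.

The class defining $\Delta$ therefore has $L^2(\lambda)$ entropy at most $2\log\cN(\cW,v\vee u_t)+CV/v$ at scale $3v$. Apply symmetrization and Dudley's inequality to each of the two empirical measures of $\nu$. Since $\int_0^V\sqrt{V/v}\dd v=2V$ and covering numbers are monotone,
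\[
\E\Delta\le\frac C{\sqrt n}\int_0^{t^\kappa}\sqrt{1+\log\cN(\cW,v\vee u_t)}\dd v .
\]
Combine this with \eqref{eq:errbound} and Proposition~\ref{prop:upper}.

\subsection{Proof of Corollary~\ref{co:param}}
Let $t=(D\log(An)/n)^\gamma$. If $t>1$, use Proposition~\ref{prop:upper} with $\wh T=\id$. Otherwise $t\ge n^{-1/2}$, so $u_t\ge c_0/n$, and the integral in Theorem~\ref{thm:clip} is at most $Ct^\kappa\sqrt{D\log(An)}$. Since $t^{2-\kappa}=\sqrt{D\log(An)/n}$, the resulting bound is $Ct$. The converse follows from Theorems~\ref{thm:orbit} and \ref{thm:length} with $J=J_n$.

\subsection{Proof of Theorem~\ref{thm:holder}}
\paragraph{Upper bounds.}
The Kolmogorov--Tikhomirov estimate gives $\log\cN(\cW_\alpha,v)\le Cv^{-d/k}$ \cite[Thm.~2.7.1]{vw}. So the integral in Theorem~\ref{thm:clip} is at most
\[
Ct^{(k-d/2)/\alpha}\ \ (k<d/2),\qquad C\log(2/t)\ \ (k=d/2),\qquad Ct^{\kappa(1-d/(2k))}\ \ (k>d/2).
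\]
Take $t=n^{-\alpha/(2\alpha+d-2)}$ in (i), $t=n^{-1/4}$ in (ii), and $t=n^{-\gamma'}$ in (iii). The inequalities between the exponents in (iii) follow from $0<\kappa<1$ and $d<k$.

\paragraph{Lower bounds.}
Corollary~\ref{co:param} gives the lower bounds in (ii) and (iii). For (i) we use the moment matching method of \cite{lns}.

Let $h=1/\lceil n^{1/(2\alpha+d-2)}\rceil$, and divide $\cX$ into $N=h^{-d}$ cells $o_j+[0,h]^d$. Fix a nonzero smooth function $\chi$ supported in $(0,1)^d$. For $a\in[-1,1]^N$, set
\[
w_a(x):=\varepsilon h^k\sum_{j=1}^Na_j\,\chi\big((x-o_j)/h\big).
\]
For a small constant $\varepsilon$, we have $w_a\in\cW_\alpha$, and $T_{w_a}$ maps each cell onto itself. Let $\mu_a$ have density $\det(I+D^2w_a)$. Then the target marginal is uniform for every $a$, and each cell has source mass $1/N$.

We apply Proposition~\ref{prop:lower} with $T'=\id$. Here
\[
\theta(\mu_a,T_{w_a})=\frac{\varepsilon h^\alpha}N\sum_{j=1}^N|a_j|\,H(a_j),\qquad
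H(s):=\int|\nabla\chi|\,\det\big(I+\varepsilon sh^{\alpha-1}D^2\chi\big)\dd x .
\]
The polynomial $H$ has degree at most $d$, its coefficients are bounded by $C$, and $H(0)$ is a positive constant.

For every even $K$, there are probability measures $\lambda_0,\lambda_1$ on $[-1,1]$ with equal moments up to order $K$ and with $\int|s|\dd(\lambda_1-\lambda_0)\ge c/K$. This follows from \cite[Lemma~1]{cailow} and Bernstein's theorem on polynomial approximation of $|s|$. Take $K=2\lceil\log_2(6N)\rceil$, and under $\Pi_i$ draw the $a_j$ independently from $\lambda_i$.

The function $|s|(H(s)-H(0))$ has a $C$-Lipschitz derivative on $[-1,1]$. By Jackson's theorem, it is within $C/K^2$ of a polynomial of degree $K$. So, for large $n$, the mean of $\theta$ under $\Pi_1$ exceeds its mean under $\Pi_0$ by at least $ch^\alpha/K$. Both standard deviations are at most $Ch^\alpha/\sqrt N$. By Chebyshev's inequality, the separation required in Proposition~\ref{prop:lower} holds with a margin of order $h^\alpha/\log n$.

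To bound the total variation distance, condition on the cell of each sample point. The law of this assignment does not depend on $a$, and given the assignment the cells are independent under either prior. Consider a cell with $n_j$ points and parameter $s$. Relative to the uniform law on the cell, these points have density
\[
\mathcal L(s)=\prod_{i=1}^{n_j}\big(1+\eta_s(X_i)\big),\qquad
\eta_s(x):=\det\big(I+\varepsilon sh^{\alpha-1}D^2\chi((x-o_j)/h)\big)-1 .
\]
The function $\eta_s$ is polynomial in $s$ and has mean zero on the cell for $s\in[-1,1]$. It therefore has mean zero for all complex $s$. For small $\varepsilon$, it also satisfies $|\eta_s|\le h^{\alpha-1}$ on the circle $|s|=2$. On that circle, $\|\mathcal L(s)\|_{L^2}^2\le(1+h^{2\alpha-2})^{n_j}$.

By Cauchy's formula, the coefficient of $s^l$ in $\mathcal L(s)$ has $L^1$ norm at most $2^{-l}(1+h^{2\alpha-2})^{n_j/2}$. The terms with $l\le K$ are the same under the two priors. So the two laws in this cell are within $2^{-K}(1+h^{2\alpha-2})^{n_j}$ in total variation. Sum over the cells and average over $n_j\sim\mathrm{Bin}(n,h^d)$. The overall distance is at most
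\[
N\,2^{-K}\exp\big(nh^{d+2\alpha-2}\big)\le e\,N\,2^{-K}\le1/2 .
\]
Proposition~\ref{prop:lower} now gives $\cE_n(\cW_\alpha,\cF_0)\ge c\,h^\alpha/\log n$.

\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Corollary~\ref{co:robust}}
Let $Q_w$ be the law of $(T_w(X),Y)$. The data have the same distribution whether the target is $Q$ or $Q_w$, and Theorem~\ref{thm:clip} applies to $Q_w$. The excess risks under $Q$ and $Q_w$ differ by at most $2L\,W_2(Q,Q_w)$.

Let $((X,Y),(X',Y'))$ be an optimal coupling of $P$ and $Q$. The quantity $\E[\Gamma_w(X,X')]-\frac12\E|X-X'|^2$ depends only on the marginals $\mu$ and $\nu$. Evaluating it at the optimal coupling $(X,T_w(X))$ shows that it equals $-\frac12W_2^2(\mu,\nu)$. By \eqref{eq:gap},
\[
\E|T_w(X)-X'|^2\le(1+B)\big(\E|X-X'|^2-W_2^2(\mu,\nu)\big).
\]
Adding $\E[d_\cY^2(Y,Y')]$ to both sides gives $W_2^2(Q,Q_w)\le(1+B)\big(W_2^2(P,Q)-W_2^2(\mu,\nu)\big)$, as required.

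\end{document}
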